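# FRACTIONAL NATURAL GRADIENT CAN SPIN FOREVER IN PARTIALLY OBSERVED LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fractional natural gradient preconditions the gradient by the Gauss–Newton matrix raised to the power $-1/q$. In fully observed linear networks with aligned singular vectors, each mode follows the path of gradient descent, and the square-root rule ($q=2$) removes the slowdown at the saddle point. We show how far this picture extends, in continuous time, to squared losses on linear measurements of the network's map. A trajectory converges if it has an accumulation point with Łojasiewicz exponent $1-1/m$ and $q>m$. This threshold is exact for every even $m$. For every $1<q\le m$, we construct a problem with that exponent on which a linear network of hidden width one, started in an open set, winds around a circle forever. We also construct a two-layer problem on which gradient descent finds a global minimum from almost every initialization, while the square-root rule is permanently trapped by strict saddle points from an open set. The trapped weights keep rotating at a speed bounded away from zero. Both failures occur with the conservation law of gradient descent intact.

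## 1 INTRODUCTION

Gradient descent is slow near saddle points, but it has two strong guarantees in continuous time. On an analytic loss, every bounded trajectory converges (Łojasiewicz, 1984), and almost no trajectory converges to a strict saddle point (Lee et al., 2016; Bah et al., 2022). Second order methods such as natural gradient descent (NGD; Amari, 1998) aim to remove the slowness. One would like them to keep the guarantees.

Huh (2020) introduced a spectrum of rules, $\sqrt[q]{\text{NGD}}$, between NGD ($q=1$) and gradient descent (GD, $q\to\infty$). In deep linear networks they all obey the conservation law of GD. When the whole input-output map is observed and the singular vectors are aligned, each mode follows the same path for every $q$, and $\sqrt{\text{NGD}}$ leaves the saddle point in finite time with bounded updates. That work concluded that curvature correction changes the speed of learning but not its qualitative behavior. Can this conclusion be carried over to general linear measurements, the usual setting for implicit regularization (Gunasekar et al., 2017; Arora et al., 2019)? Do at least the two guarantees survive?

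Existing theory does not decide these questions, because the preconditioner is unbounded where the Jacobian loses rank. The standard extension of Łojasiewicz's theorem assumes a bound on the angle between update and gradient (Absil et al., 2005). Saddle avoidance is known for regular metrics (Bah et al., 2022) and, at nondegenerate saddles, for normalized gradient flow (Murray et al., 2019). On the negative side, the Gauss–Newton method can stall at a singular Jacobian (Powell, 1970), and NGD can select different solutions from GD (Kerekes et al., 2021).

The closest example we know is due to Grandjean (2012), who designed a singular metric whose gradient trajectories spiral into a point and, after blowing up that point, accumulate on a circle. Do et al. (2026) recently gave oscillating trajectories for Hölder continuous metrics. Our trajectories have the geometry of Grandjean's example. The difference is that we cannot choose the metric: the network generates it, and the weights themselves must play the role of the blow-up.

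**Our contribution** All results concern continuous time. The examples use hidden layers of width one and specially chosen measurements.

1. We prove that a trajectory of $\sqrt[q]{\text{NGD}}$ converges if it has an accumulation point with Łojasiewicz exponent $1-1/m$ and $q>m$. No rank or angle condition is needed (Theorem 1).

2. For every even $m$, this threshold cannot be lowered. At every depth $d\ge2$ and every $1<q\le m$, convergence can fail from an open set of initial weights. Hence no $1<q<\infty$ inherits the convergence guarantee of GD (Theorem 2).

3. $\sqrt{\text{NGD}}$ also loses saddle avoidance. On an explicit two-layer problem without spurious local minima, it is trapped from an open set at a loss that can be arbitrarily many times the optimum (Theorem 3). With small damping $\mu$, the trap lasts for time at least $\frac16\log(1/\mu)$.

4. Non-convergence and trapping also occur for the block-diagonal rules, at depth two and from symmetric initial weights.

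## 2 SETUP AND NOTATIONS

A depth $d$ network has weights $\boldsymbol w=\{w_i\}_{i=1}^d$ and map $\bar w=w_d\cdots w_1$. A *problem* consists of a linear measurement operator $\mathcal A$ and labels $y$, with loss

$$L=\tfrac12\|F\|^2,\qquad F\equiv\mathcal A(\bar w)-y. \tag{1}$$

Huh (2020) studies the case where $\mathcal A$ is the identity.

**Update rules** Let $J=dF$. The gradient is $\boldsymbol g=J^\intercal F$ and Hessian$_+$ is $\boldsymbol H_+=J^\intercal J$. The $\sqrt[q]{\text{NGD}}$ rule is

$$\dot{\boldsymbol w}=-(\boldsymbol H_+^\dagger)^{\alpha}\boldsymbol g,\qquad(\alpha\equiv1/q) \tag{2}$$

where $\dagger$ denotes the pseudo-inverse. Its block-diagonal version, $\sqrt[q]{\text{NGD}}$-d, is $\dot w_i=-(H_i^\dagger)^\alpha g_i$, where $H_i$ is the diagonal block of layer $i$. GD means $\dot{\boldsymbol w}=-\boldsymbol g$.

**Order and strict saddles** For $m\ge2$, we say that $L$ has *order at most $m$* at $\boldsymbol w_*$ if, near that point,

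$$\|\boldsymbol g\|\ge c\,|L-L(\boldsymbol w_*)|^{1-1/m}. \tag{3}$$

This is the Łojasiewicz inequality with exponent $1-1/m$. An analytic loss has finite order at every point, and a nondegenerate critical point has order 2. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. The letters $c,C$ denote positive constants that may change from line to line.

**Conservation law and leaves** With hidden width one, $w_1=a^\intercal$ and $w_d=b$ are vectors, and the other layers are scalars. We consider $a,b\neq0$ and positive scalars. Rescaling adjacent layers inversely leaves $\bar w$ unchanged, so these directions lie in the null-space of $\boldsymbol H_+$. They are also the gradient directions of the imbalances

$$\mathbf c=\big(\|w_{i+1}\|^2-\|w_i\|^2\big)_{i<d}.$$

Therefore eq (2) conserves $\mathbf c$ (Huh, 2020). On each level set of $\mathbf c$, which we call a *leaf*, it coincides with the same rule computed in the induced metric. Writing $\bar w=\sigma\hat b\hat a^\intercal$ with unit vectors $\hat a,\hat b$, that metric is

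$$\textstyle\sum_i(d\|w_i\|)^2+\|w_1\|^2|d\hat a|^2+\|w_d\|^2|d\hat b|^2. \tag{4}$$

Here $\|w_i\|$ is analytic in $(\sigma,\mathbf c)$ and equals $\sigma^{1/d}$ at $\mathbf c=0$. In the coordinates $(\sigma,\hat a,\hat b)$, the leaves differ only in their metric.

**Quadratic measurements** A quadratic form $\Phi(v)=v^\intercal Sv$, with $S$ symmetric, defines the measurement $\mathrm{Tr}[S\bar w]$. Its value on $\bar w=(v+v_-)(v-v_-)^\intercal$ is $\Phi(v)-\Phi(v_-)$.

All weights are real, but we identify $\mathbb R^2$ with $\mathbb C$, so a complex measurement stands for two real ones. Both examples use

$$\zeta\equiv Mz,\qquad M=\begin{bmatrix}1&2\\2&5\end{bmatrix}.$$

## 3 LEARNING DYNAMICS

We first give a sufficient condition for convergence (Section 3.1) and show that it cannot be improved at even orders (Section 3.2). We then turn to the block-diagonal rules (Section 3.3). The proofs are in the Supplemental Materials (S.I.).

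### 3.1 WEAK CORRECTION: CONVERGENCE

**Theorem 1** *Let $F$ be any $C^1$ residual map, and let $q>m\ge2$. Suppose that a locally absolutely continuous trajectory of $\sqrt[q]{\text{NGD}}$ or $\sqrt[q]{\text{NGD}}$-d has an accumulation point at which $L$ has order at most $m$. Then the trajectory has finite length and converges to that point.*

The proof is Łojasiewicz's argument, with an interpolation inequality in place of the angle condition (see S.I.1). Note that $\sqrt{\text{NGD}}$ just misses the hypothesis, even at order 2.

### 3.2 STRONG CORRECTION: PERPETUAL ROTATION

**Theorem 2** *Let $d\ge2$, let $m\ge2$ be even, and let $1<q\le m$. There is a problem for a depth $d$ network of hidden width one, and a nonempty open set of initial weights, from which $\sqrt[q]{\text{NGD}}$ behaves as follows.*

1. *The trajectory exists for all time and is bounded. Eq (2) is analytic near each of its points.*
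2. *Its accumulation points form a circle of local minima. In particular, it does not converge.*
3. *$L$ has order at most $m$ at every point of that circle.*

**Mechanism** Informally, let $x\in\mathbb C$ be a weight of unit size, and let $\zeta=re^{i\phi}$ be small. The measurement $x\zeta$ does not change when $x$ and $\zeta$ rotate in opposite senses. Suppose that the other measurements detect this counter-rotation only at order $r^m$.

GD barely moves in such a direction. Curvature correction raises its speed to $r^{m(1-2/q)}$, which matches or exceeds the relaxation rate $r^{m-2}$ of $\zeta$ precisely when $q\le m$. The counter-rotation can then confine $\phi$ to a narrow sector. Meanwhile, the anisotropy of $M$ keeps turning the product $x\zeta$. Since $\zeta$ cannot turn, $x$ must.

**Separating the weak direction** The next lemma isolates the counter-rotation (see S.I.2). We write $VF$ for the derivative of $F$ along a vector field $V$.

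**Lemma 1** *Let $(\theta,Z)$ be analytic coordinates on a leaf near a circle $\Gamma=\{Z=0\}$. Suppose that $F=(F_0,F_1)$, that $dF_1=0$ on $\Gamma$, and that $\ker dF_0$ is spanned by an analytic field $V$ with $V\theta=-1$. Put $s=\|VF_1\|$. Near $\Gamma$, wherever $s>0$, $\boldsymbol H_+$ is invertible on the leaf and eq (2) reads*

$$\dot{\boldsymbol w}=-P\boldsymbol g+\omega\tilde V,\qquad \omega=-\frac{\tilde VL}{\lambda^{\alpha}\|\tilde V\|^2}, \tag{5}$$

*where*

$$\tilde V\theta=-1,\qquad \tilde V=V+O(s|Z|),\qquad \lambda=\big(1+O(|Z|)\big)\,s^2/\|V\|^2. \tag{6}$$

*The operator $P$ is analytic on a full neighborhood of $\Gamma$ and positive semi-definite, with kernel spanned by $\tilde V$. On $\Gamma$ it equals $((dF_0^\intercal dF_0)^\dagger)^\alpha$.*

We call the two terms of eq (5) the *regular* and *rotational* parts.

**The problem** Put $p=\lceil q/2\rceil$ and $n=\lceil q\rceil$. The input and output spaces are $\mathbb R\times\mathbb C^{p+1}$, with elements $v=(x_0,x,z,u_2,\dots,u_p)$. Set $u_1\equiv\zeta=Mz$ and define

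$$\Phi_0(v)=\Big(x_0^2,\ |x|^2,\ \sqrt2\,x\zeta,\ |\zeta|^2,\ (x_0u_{j+1}-\zeta u_j)_{1\le j<p}\Big),$$

$$h(v)=2|u_p|^2-\mathrm{Re}\,u_p^2,\qquad k(v)=u_p\,u_{n-p}.$$

A rank-one map with positive corner entry has a unique expression $\bar w=(v+v_-)(v-v_-)^\intercal$ in which $x_0>0$ and the first entry of $v_-$ is zero. Half the difference between its first column and first row is $x_0v_-$. Thus

$$F_0=\big(\Phi_0(v)-\Phi_0(v_-)-(1,1,0,1,0),\ \ x_0v_-\big),\qquad F_1=\big(1+\epsilon\bar h,\ \epsilon\bar k\big) \tag{7}$$

is a problem of the form (1), where $\bar h=h(v)-h(v_-)$ and $\bar k=k(v)-k(v_-)$. For small $\epsilon>0$ it proves Theorem 2 (see S.I.3). The circle is $v=(1,e^{i\theta},0,\dots,0)$, $v_-=0$.

### 3.3 EFFECT OF LAYER-RESTRICTED APPROXIMATION

**Corollary 1** *For every $1<q<\infty$ there is a two-layer problem on which $\sqrt[q]{\text{NGD}}$-d has bounded, non-convergent trajectories. Their initial weights fill a nonempty relatively open subset of $\{w_2=w_1^\intercal\}$.*

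The reason is that, on symmetric weights, the block-diagonal rule reproduces the full rule up to a constant factor once the skew-symmetric measurements are deleted (see S.I.5).

## 4 TRAPPING BY STRICT SADDLE POINTS

The rotation in Theorem 2 takes place near local minima. Under $\sqrt{\text{NGD}}$, rotation can also stabilize a saddle, somewhat as spinning a saddle-shaped surface confines a ball (Paul, 1990). Here the learning rule supplies the spin.

Consider the network with four inputs, one hidden unit and four outputs. Write $a=(x,z)$ and $b=(x',z')$ in $\mathbb C^2$, with $\zeta=Mz=\zeta_1+i\zeta_2$ and $\zeta'=Mz'$. Fix $\tau\ge3$ and put $\rho=1.1/\tau$. We take six quadratic measurements,

$$\Phi=\big(2|x|^2,\ \sqrt2\,x\zeta,\ \rho\zeta_1^2,\ 40\,\zeta_1\zeta_2,\ \rho\zeta_2^2\big),\qquad\text{with labels } y_\Phi=(2,0,0,0,\tau), \tag{8}$$

and four skew-symmetric measurements with label zero,

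$$\Lambda B(a,b),\qquad B(a,b)=\big(\mathrm{Im}\,x\overline{x'},\ \ x'\zeta-x\zeta',\ \ \mathrm{Im}\,\zeta\overline{\zeta'}\big). \tag{9}$$

**Theorem 3** *For every $\tau\ge3$ and all sufficiently large $\Lambda$, problem (8)–(9) has the following properties.*

1. *Every critical point is either a strict saddle or a global minimum, and the minimum loss is $2$. GD converges to a global minimum from almost every initialization.*
2. *From a nonempty open set of initial weights, the $\sqrt{\text{NGD}}$ trajectory exists for all time, is bounded, and accumulates on a whole circle of strict saddles. Its loss decreases to $\tau^2/2$, and $\inf_t\|\dot{\boldsymbol w}\|>0$.*

See S.I.4. Eq (2) is analytic near every point of the trapped trajectories, so the result does not depend on how the rule is defined where the rank of $\boldsymbol H_+$ drops.

**Relation to damping** Damping makes the preconditioner regular. The trap then gives a lower bound on the length of the plateau, which grows as the damping is removed.

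**Corollary 2** *Start the damped rule $\dot{\boldsymbol w}=-(\boldsymbol H_++\mu I)^{-1/2}\boldsymbol g$ at any fixed point of the open set in Theorem 3. For all sufficiently small $\mu>0$, the loss stays above $\tau^2/2$ until time at least $\frac16\log(1/\mu)$.*

## 5 CONCLUSION

Sharing a conservation law with gradient descent does not give fractional natural gradient its qualitative guarantees. For $q>1$ and even $m$, accumulation at a point of order at most $m$ forces convergence if and only if $q>m$. The square-root rule fails this test at every order, and it can also be held forever by strict saddles that gradient descent almost surely avoids.

Our examples observe only part of the map, so they are consistent with the aligned solutions of Huh (2020). We have not shown that the failures occur for fully observed or generic problems, for wider hidden layers, for finite step sizes, or for the block-diagonal rules from open sets. Sharpness of the threshold at orders other than even integers also remains open.

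# Supplemental Materials

## S.I.1 PROOF OF THEOREM 1

Let $s_j$ be the nonzero singular values of $J$, and let $f_j$ be the components of $F$ along the left singular vectors. For the block-diagonal rule, let $j$ run over the singular values of all the layers' Jacobians. In both cases $\sum f_j^2\le d\|F\|^2$, and almost everywhere in time

$$\|\boldsymbol g\|^2=\sum s_j^2f_j^2,\qquad D\equiv-\dot L=\sum s_j^{2-2\alpha}f_j^2,\qquad\|\dot{\boldsymbol w}\|^2=\sum s_j^{2-4\alpha}f_j^2.$$

Let $\boldsymbol w_*$ be the accumulation point. Since $L$ is non-increasing, $\ell\equiv L-L(\boldsymbol w_*)$ decreases to zero. If it reaches zero, then $D$, and hence $\dot{\boldsymbol w}$, vanishes from then on. So assume $\ell>0$.

In a small ball around $\boldsymbol w_*$, both $J$ and $F$ are bounded, so $D\ge c\|\boldsymbol g\|^2\ge c\,\ell^{2-2/m}$. Put $\gamma=(1-2\alpha)/(1-\alpha)\in(0,1)$. Hölder's inequality gives $\|\dot{\boldsymbol w}\|^2\le D^\gamma(\sum f_j^2)^{1-\gamma}$. Therefore

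$$\|\dot{\boldsymbol w}\|\le C\,D\cdot D^{-1/(2-2\alpha)}\le-C\,\dot\ell\,\ell^{-\nu},\qquad\nu=\frac{1-1/m}{1-1/q}<1.$$

Starting from time $t_1$, the length traveled before leaving the ball is thus at most $C\ell(t_1)^{1-\nu}$. If $\boldsymbol w(t_1)$ is close enough to $\boldsymbol w_*$, this is less than its distance to the boundary. The trajectory then never leaves the ball, has finite length, and converges to $\boldsymbol w_*$. ∎

## S.I.2 PROOF OF LEMMA 1

Work in the tangent space of the leaf. On $V^\perp$, the quadratic form of $\boldsymbol H_+$ dominates $\|dF_0\|^2$, which is uniformly positive definite near $\Gamma$. So all eigenvalues but the smallest, $\lambda$, are bounded away from zero, while $\lambda\le s^2/\|V\|^2$ is small. Hence $\lambda$ is simple and its spectral projection is analytic. Let $P$ be $\boldsymbol H_+^{-\alpha}$ on the other eigenspaces and zero on that of $\lambda$. Then $P$ has the stated properties, and eq (5) is the spectral decomposition of eq (2) whenever $\lambda>0$.

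Write the eigenvector as $V+X$ with $X\perp V$, and let $\Pi$ project onto $V^\perp$. Then

$$(\Pi\boldsymbol H_+\Pi-\lambda)X=-\Pi\,dF_1^\intercal(VF_1).$$

Since $\|dF_1\|=O(|Z|)$, this gives $X=O(s|Z|)$. Consequently

$$\lambda\|V+X\|^2=\|dF_0X\|^2+\|VF_1+dF_1X\|^2=s^2\big(1+O(|Z|^2)\big).$$

Normalizing $V+X$ so that $\tilde V\theta=-1$ gives eq (6). ∎

**Use in coordinates** In both examples, these objects depend analytically on $\mathbf c$ (and on $\epsilon$ in eq (7)), and the bounds are uniform for small $\mathbf c$ and $\epsilon\le1$. Shifting $\theta$ rotates the $x$-entries of both outer layers. This is an isometry of the weights and of the residuals, so $L$ and the dynamics do not depend on $\theta$.

We regard $P$ as a symmetric matrix acting on the partial derivatives of $L$. Its kernel is then spanned by the covector dual to $\tilde V$. On $\Gamma$ we will have $\tilde V=-\partial_\theta$, so this covector has a nonzero $d\theta$ component. Hence the block $P_{ZZ}$ is positive definite near $\Gamma$.

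## S.I.3 PROOF OF THEOREM 2

Order at most $2p$ implies order at most $m$, so we may assume $m=2p$. Then $n\in\{m-1,m\}$, and in all cases

$$q\le n\le m,\qquad n\ge p+1,\qquad 2n\ge m+1.$$

**Coordinates** Let $\theta=\arg x$ and $Z=(\zeta,\xi)$, where

$$\xi=\big(x_0^2-1,\ \ |x|^2+|\zeta|^2-1,\ \ (x_0u_{j+1}-\zeta u_j)_{j<p},\ \ v_-^\theta\big).$$

Here $v_-^\theta$ consists of the entries of $v_-$ after the first, with the $x$-entry multiplied by $e^{-i\theta}$. These are coordinates near $\Gamma=\{Z=0\}$.

Let $V$ generate $(\theta,\zeta)\mapsto(\theta-t,e^{it}\zeta)$, with $v_-$ and the first three groups of entries of $\xi$ held fixed. Then $VF_0=0$ and $V\xi=O(|\xi|)$. On $\Gamma$ we have $dF_1=0$ and

$$dF_0=\big(2dx_0,\ 2d|x|,\ \sqrt2\,x\,d\zeta,\ 0,\ (du_{j+1})_{j<p},\ dv_-\big). \tag{S.I.1}$$

This has a one-dimensional kernel, so Lemma 1 applies.

Put $E=\frac12\|F_0\|^2-\frac12$, so that $VE=0$. We use the identity

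$$(|x|^2-1)^2+2|x\zeta|^2+(|\zeta|^2-1)^2=(|x|^2+|\zeta|^2-1)^2+1.$$

On $\Gamma$, the only nonzero entry of $F_0$ is the residual $-1$ of the measurement $|\zeta|^2$. Writing $z_-$ for the $z$-entry of $v_-$, we obtain

$$L=1+E+\epsilon\bar h+\tfrac12\epsilon^2(\bar h^2+|\bar k|^2),$$

$$E=\tfrac12|\xi|^2+|Mz_-|^2+O(|Z||\xi|^2),\qquad u_j=\zeta^j+O(|\xi|). \tag{S.I.2}$$

The remainders are analytic. Hence $E\asymp|\xi|^2$, $|\nabla E|\asymp|\xi|$ and $\partial_\zeta E=O(|\xi|^2)$. Since $\partial_\zeta$ and $V$ are tangent to $\{\xi=0\}$, the derivatives of $u_j-\zeta^j$ along them are also $O(|\xi|)$.

**Order of the loss** Give $\zeta$ weight $1$ and $\xi$ weight $p$, and put $\varrho=|\zeta|+|\xi|^{1/p}$. By eq (S.I.2), $L-1$ is a polynomial $\ell_m$ of weight $m$ plus terms of higher weight. Since $\bar h\ge|u_p|^2-C|\xi|^2\ge\frac12|\zeta|^m-C|\xi|^2$, for small $\epsilon$ we have $\ell_m\ge c(|\xi|^2+\epsilon|\zeta|^m)$. For each such $\epsilon$, therefore, $L-1\asymp\varrho^m$ near $\Gamma$, and $\Gamma$ consists of local minima.

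The field $\zeta\cdot\partial_\zeta+p\,\xi\cdot\partial_\xi$ has length $O(\varrho)$, and the derivative of $L$ along it is $m\ell_m+O(\varrho^{m+1})$. Thus

$$\|\boldsymbol g\|\ge c\varrho^{m-1}\ge c\,(L-1)^{1-1/m} \tag{S.I.3}$$

near $\Gamma$, uniformly for small $\mathbf c$. So $L$ has order at most $m$ on $\Gamma$.

**The preconditioner on the circle** Take $\mathbf c=0$. On $\Gamma$, eq (4) is a positive combination of $(v\cdot dv)^2$ and $|dv^\perp|^2+|dv_-^\perp|^2$, where $\perp$ denotes projection orthogonal to $v$. By this and eq (S.I.1), the $\zeta$-plane is orthogonal to the $\theta$ and $\xi$ directions, both for the metric and for $\|dF_0\|^2$. On that plane the two forms are multiples of $|dz|^2$ and $|Mdz|^2$. Therefore

$$P_{\zeta\xi}=0,\qquad P_{\zeta\zeta}=G\equiv c\,M^{2-2\alpha}\qquad\text{on }\Gamma,\text{ at }\mathbf c=0. \tag{S.I.4}$$

If $\lambda_1>\lambda_2>0$ are the eigenvalues of $M$, then $G_{21}=2c\,(\lambda_1^{2-2\alpha}-\lambda_2^{2-2\alpha})/(\lambda_1-\lambda_2)$. This is positive because $q>1$.

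Let $f(\phi)=2-\cos m\phi$, and define real functions $R$ and $A$ by

$$R(\phi)+iA(\phi)=e^{-i\phi}\,G\big[e^{i\phi}(mf+if')\big].$$

Then $R(0)=mG_{11}>0$ and $A(0)=mG_{21}>0$. Fix $0<\phi_1<\pi/m$ such that $R,A>0$ on $[-\phi_1,\phi_1]$.

**The trapping region** Set $N=-P_{\zeta\xi}P_{\xi\xi}^{-1}$ if $p\ge2$, and $N=0$ if $p=1$. Write $\tilde\zeta\equiv\zeta+N\xi=re^{i\phi}$, and define

$$\mathcal U=\{0<r<r_0,\ \ |\phi|<\phi_1,\ \ E<\delta^2r^m,\ \ |\mathbf c|<c_0\}.$$

This is a nonempty open set of weights. We choose $\delta$ small, then $\epsilon$ small, then $r_0$ and $c_0$ small. In eqs (S.I.5)–(S.I.10), the constants in $O(\cdot)$ and $\asymp$ do not depend on these four numbers. The symbol $o(\cdot)$ refers to $r_0,c_0\to0$ with $\delta,\epsilon$ fixed. Put $\kappa=\epsilon r^{m-2}$.

On $\mathcal U$ and on its boundary where $r>0$, we have $|\xi|=O(\delta r^p)$ and $u_j=\tilde\zeta^j+O(\delta r^j)$. Eq (S.I.2) and $2n\ge m+1$ give

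$$\partial_\zeta L=\kappa r\big(e^{i\phi}(mf+if')+O(\delta)+o(1)\big),\qquad\nabla(L-E)=O(\epsilon r^p),\qquad\|\boldsymbol g\|=O(r^p), \tag{S.I.5}$$

$$V\bar h=r^m\big(f'+O(\delta)\big),\qquad V\bar k=r^n\big(ine^{in\phi}+O(\delta)\big). \tag{S.I.6}$$

**Rotational part** By eq (S.I.6), $s\asymp\epsilon r^n>0$. So $\boldsymbol H_+$ has constant rank on $\mathcal U$, and eq (2) is analytic there. Also $\tilde V=V+O(r^{n+1})$. Since $VE=0$ and $n+1+p>m$,

$$\tilde VL=\epsilon r^m\big(f'+O(\delta)+o(1)\big).$$

Eq (5) now gives

$$\omega=-\Theta\,\big(f'(\phi)+O(\delta)+o(1)\big),\qquad\Theta\asymp\epsilon^{-2\alpha}\,r^{2-2\alpha n}\,\kappa. \tag{S.I.7}$$

Put $\beta=2$ if $p=1$ and $\beta=1$ if $p\ge2$. Then $0\le2\alpha n-2<\beta$. For $p=1$ this follows from $n=2$ and $1<q\le2$. For $p\ge2$ it follows from $q\le n<q+1$ and $q>2$. Hence

$$\Theta\ge c\,\epsilon^{-2\alpha}\kappa,\qquad|\omega|\,r^\beta=o(\kappa). \tag{S.I.8}$$

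Moreover, $\tilde V\tilde\zeta=i\tilde\zeta+O(r^{1+\beta})$. For $p=1$ the only error is $\tilde V-V=O(r^3)$. For $p\ge2$ the term $N\xi$ adds an error $O(|\xi|)=O(r^2)$. So the rotational part contributes $i\omega\tilde\zeta+o(\kappa r)$ to $\dot{\tilde\zeta}$.

**Regular part** For $p\ge2$, the choice of $N$ cancels $\partial_\xi L$. The regular part therefore contributes to $\dot{\tilde\zeta}$ the term

$$-(P_{\zeta\zeta}+NP_{\xi\zeta})\,\partial_\zeta L+O(\|\boldsymbol g\||\xi|),$$

where the error comes from differentiating $N$ and is $O(r^m)=o(\kappa r)$. For $p=1$ it contributes $-P_{\zeta\zeta}\partial_\zeta L-P_{\zeta\xi}\partial_\xi L$, and the second term is $o(r)=o(\kappa r)$ by eq (S.I.4). In both cases the matrix multiplying $-\partial_\zeta L$ is $G+o(1)$. Adding the two parts,

$$\frac{\dot r}{r}=-\kappa\big(R(\phi)+O(\delta)+o(1)\big),\qquad\dot\phi=\omega-\kappa\big(A(\phi)+O(\delta)+o(1)\big). \tag{S.I.9}$$

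**Invariance** Choose $\delta$ so that the $O(\delta)$ terms are small compared with $f'(\phi_1)$ and with the minima of $R$ and $A$. We check each boundary face. The imbalance $\mathbf c$ is conserved, and $\dot r<0$.

At $\phi=\pm\phi_1$, eqs (S.I.7) and (S.I.8) show that $\omega$ has sign $\mp$ and size at least $c\,\epsilon^{-2\alpha}\kappa$. For small $\epsilon$ it dominates the other term of $\dot\phi$, so the flow points inward.

At $E=\delta^2r^m$ we have $|\nabla E|\asymp\delta r^p$. The regular part changes $E$ at the rate

$$-\nabla E\cdot P\nabla E-\nabla E\cdot P\nabla(L-E)\le\big(-c\delta^2+O(\epsilon)\big)r^m.$$

Since $VE=0$, the rotational part changes $E$ at a rate $O(|\omega|r^{n+1+p})$. This is $o(r^m)$ by eq (S.I.8), because $n+1+p\ge2+\beta$. Together with eq (S.I.9),

$$\frac{d}{dt}\big(E-\delta^2r^m\big)\le\big(-c\delta^2+O(\epsilon)+o(1)\big)r^m<0. \tag{S.I.10}$$

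Finally, $-\dot r\asymp\epsilon r^{m-1}$ with $m\ge2$, so $r$ cannot reach zero in finite time. Every trajectory that starts in $\mathcal U$ therefore stays there for all time, and $r\to0$.

**Winding** By the first equation of (S.I.9), $\int_0^\infty\kappa\,dt=\infty$. Since $\phi$ is bounded and $A>0$, the second gives $\int_0^t\omega\to+\infty$. By Lemma 1,

$$\dot\theta=-\omega+O(\|\boldsymbol g\|).$$

The last term is integrable. Indeed $-\dot L\ge c\|\boldsymbol g\|^2$, so eq (S.I.3) gives $\|\boldsymbol g\|\le-C\dot L\,(L-1)^{-1+1/m}$. Thus $\theta\to-\infty$ while $Z\to0$. The accumulation points are exactly the points of $\Gamma$ on the trajectory's leaf. ∎

## S.I.4 PROOF OF THEOREM 3 AND COROLLARY 2

**The skew measurements** The map $B$ is bilinear and skew, and it vanishes only on linearly dependent pairs. To see the latter, suppose $B(a,b)=0$. If $x\neq0$, then $x'=tx$ with $t$ real, and then $\zeta'=t\zeta$. The case $x'\neq0$ is symmetric. If $x=x'=0$, the last entry of $B$ makes $\zeta$ and $\zeta'$ dependent. By compactness,

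$$\|B(v,v_-)\|\ge c\,|v||v_-|\qquad\text{whenever }v\perp v_-. \tag{S.I.11}$$

Also, $\Phi(v)=0$ only at $v=0$. Hence $\mathcal A$ annihilates no rank-one matrix, and $L\to\infty$ as $|a||b|\to\infty$. In particular, $L$ attains its minimum.

**Critical points** If $a=0$, the $bb$ block of the Hessian vanishes, while its mixed block $-\mathcal A^*(y)$ does not. Such a critical point is a strict saddle, and the same holds if $b=0$.

Otherwise, rescale the layers so that $|a|=|b|$, which preserves the type of a critical point. Write $a=v-v_-$ and $b=v+v_-$, so that $v\perp v_-$. Replacing $(v,v_-)$ by $(\sqrt{t_1}\,v,\sqrt{t_2}\,v_-)$ gives

$$L=\tfrac12\|t_1\Phi(v)-t_2\Phi(v_-)-y_\Phi\|^2+2\Lambda^2t_1t_2\|B(v,v_-)\|^2.$$

If $v,v_-\neq0$, eq (S.I.11) gives $\Lambda^2\|B(v,v_-)\|^2>\|\Phi(v)\|\|\Phi(v_-)\|$ once $\Lambda$ exceeds a constant. The Hessian in $(t_1,t_2)$ then has negative determinant, so a critical point of this kind is a strict saddle. If $v=0$, then $\partial_{t_2}L=\|\Phi(v_-)\|^2+y_\Phi\cdot\Phi(v_-)>0$ at $t_2=1$, so the point is not critical.

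If $v_-=0$, put $X=|x|^2$ and $S_j=\zeta_j^2$. Then

$$2L=4(X-1)^2+2X(S_1+S_2)+\rho^2S_1^2+1600\,S_1S_2+(\rho S_2-\tau)^2.$$

At a critical point, $S_1\partial_{S_1}L=0$ forces $S_1=0$. The other two conditions become

$$X(4X-4+S_2)=0,\qquad S_2(X+\rho^2S_2-1.1)=0.$$

The two brackets cannot both vanish, since that would give $(\rho^2-\frac14)S_2=0.1$, whereas $\rho^2<\frac14$. Two cases remain. The points with $(X,S_2)=(1,0)$ form a circle $\Gamma$ with loss $\tau^2/2$. They are strict saddles, because $\partial_{S_2}L=-0.1$ there. The points with $(X,S_2)=(0,\tau/\rho)$ have loss $2$, and by elimination they are the global minima.

**Gradient descent** GD conserves $|b|^2-|a|^2$ and decreases $L$, so its trajectories are bounded. We use two published facts. A bounded gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^2$ function whose gradient flow exists for all positive times, the initial points attracted to strict saddles form a null set (Bah et al., 2022). Part 1 follows.

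**Coordinates near the circle** Represent the points of each leaf by rescaling $(a,b)$ so that $|x|=|x'|$. Let $X=|x||x'|$, and let $\theta\pm\psi/2$ be the arguments of $x$ and $x'$. Put

$$\zeta_\pm=(\zeta\pm\zeta')/2,\qquad\xi=(X-1,\psi,\zeta_-),\qquad Z=(\zeta_+,\xi).$$

Let $F_0$ consist of the six residuals that involve $x$ or $x'$, and let $F_1$ consist of the other four. Let $V$ generate

$$(x,x',\zeta,\zeta')\mapsto(e^{-it}x,\ e^{-it}x',\ e^{it}\zeta,\ e^{it}\zeta').$$

This motion preserves $F_0$, $|\zeta_+|$ and $|\xi|$. On $\Gamma$, at $\mathbf c=0$,

$$\text{metric}=2d\theta^2+\tfrac12dX^2+\tfrac12d\psi^2+2|M^{-1}d\zeta_+|^2+2|M^{-1}d\zeta_-|^2,$$

$$\|dF_0\|^2=4dX^2+\Lambda^2d\psi^2+2|d\zeta_+|^2+4\Lambda^2|d\zeta_-|^2.$$

Since $dF_1=0$ on $\Gamma$, Lemma 1 applies. The loss expands as

$$L=\tfrac{\tau^2}2+2(X-1)^2+\tfrac{\Lambda^2}2\psi^2+\zeta_{+,1}^2-0.1\,\zeta_{+,2}^2+2\Lambda^2|\zeta_-|^2+1.1\,\zeta_{-,2}^2+O(|Z|^3). \tag{S.I.12}$$

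With $\alpha=\frac12$, these three formulas give the linearization of the regular part at $\mathbf c=0$:

$$\dot\zeta_+=-M\begin{bmatrix}1&0\\0&-0.1\end{bmatrix}\zeta_+,\qquad\dot\zeta_-=-\big(\sqrt2\Lambda M+O(\Lambda^{-1})\big)\zeta_-,$$

$$\dot X=-\sqrt8\,(X-1),\qquad\dot\psi=-\sqrt2\Lambda\psi.$$

Fix $\Lambda$ so large that this linear system satisfies $\xi\cdot\dot\xi\le-2|\xi|^2$.

**The trap** Write $\zeta_+=re^{i\phi}$ and $\chi=\tan\phi$, and define

$$\mathcal U=\{0<r<r_0,\ \ \tfrac\pi4<\phi<\arctan\tfrac32,\ \ |\xi|<\delta r,\ \ |\mathbf c|<c_0\}.$$

Now $\tau$ and $\Lambda$ are fixed, $\delta$ is small, and $o(\cdot)$ again refers to $r_0,c_0\to0$. On $\mathcal U$ and on its boundary where $r>0$,

$$VF_1=r^2\big((-\rho\sin2\phi,\ 40\cos2\phi,\ \rho\sin2\phi,\ 0)+O(\delta^2)\big),$$

$$VL=F_1\cdot VF_1=-r^2\big(1.1\sin2\phi+O(\delta^2)+o(1)\big).$$

So $s\asymp r^2$, eq (2) is analytic on $\mathcal U$, and $\tilde V=V+O(r^3)$. Using $\|V\|^2=2+o(1)$ in Lemma 1,

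$$\omega=\omega_0(\phi)+O(\delta^2)+o(1),\qquad\omega_0(\phi)=\frac{1.1\sin2\phi}{\sqrt{4\rho^2\sin^22\phi+3200\cos^22\phi}}.$$

The regular part is analytic and vanishes on $\Gamma$ on every leaf, so it differs from the linearization above by $o(r)$. Therefore

$$\frac{\dot r}r=-R+o(1),\qquad R=\frac{1+1.8\chi-0.5\chi^2}{1+\chi^2},$$

$$\dot\phi=\omega-A+o(1),\qquad A=\frac{2-1.5\chi+0.2\chi^2}{1+\chi^2}.$$

For small $\delta$, $r_0$ and $c_0$, the flow points strictly into $\mathcal U$ on each face within a leaf:

- For $1\le\chi\le\frac32$ we have $0.7\le R\le1.3$, so $-1.4<\dot r/r<-0.6$.
- At $\chi=1$ we have $\omega_0=\tau/2\ge1.5$ and $A=0.35$, so $\dot\phi>0$.
- At $\chi=\frac32$ we have $|\tan2\phi|=2.4$. Thus $\omega_0\le2.64/\sqrt{3200}<0.05$, while $A=4/65>0.06$, so $\dot\phi<0$.
- At $|\xi|=\delta r$ we have $\frac d{dt}\log|\xi|\le-2+o(1)<\dot r/r$, because $V|\xi|=0$ and $\omega$ is bounded.

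Hence trajectories remain in $\mathcal U$ for all time, $r\to0$ exponentially, and $L$ decreases to $\tau^2/2$. The function $\omega_0$ has a positive minimum on the closed sector, so $\dot\theta=-\omega+o(1)\le-c<0$. This proves part 2. ∎

**Damping** The damped rule is also tangent to the leaves. It satisfies eq (5) with $\lambda+\mu$ in place of $\lambda$ and $P+O(\mu)$ in place of $P$. Since $\lambda\asymp r^4$, the four strict inequalities above persist for small $\mu$ as long as $r\ge C\mu^{1/4}$, with $C$ large enough. The trajectory therefore stays in $\mathcal U$ for time at least

$$\frac1{1.4}\log\frac{r(0)}{C\mu^{1/4}},$$

which exceeds $\frac16\log(1/\mu)$ for small $\mu$. By eq (S.I.12), $L>\tau^2/2$ on $\mathcal U$. ∎

## S.I.5 PROOF OF COROLLARY 1

Take problem (7) with $d=2$. Each of its measurements is symmetric or skew-symmetric, and the skew ones have label zero. At $a=b=v$, the swap $a\leftrightarrow b$ therefore fixes $\boldsymbol g$ and commutes with $\boldsymbol H_+$. So $\{a=b\}$ is invariant under eq (2), and it meets the region $\mathcal U$ of S.I.3 in a nonempty relatively open set.

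Let $K$ be the Jacobian of the symmetric measurements of $vv^\intercal$ with respect to $v$. On symmetric directions, $\boldsymbol H_+$ acts as $\frac12K^\intercal K$, which is invertible in $\mathcal U$.

Now delete the skew measurements. At $a=b$ this leaves $\boldsymbol g$ unchanged, and both diagonal blocks become $\frac14K^\intercal K$. The block-diagonal update of the new problem is thus $2^\alpha$ times the full update of the old one. Its trajectories from $\mathcal U\cap\{a=b\}$ are those of Theorem 2, traversed $2^\alpha$ times faster. ∎

The same argument applies to problem (8)–(9). With the measurements (9) deleted, $\Gamma$ still consists of strict saddles, and $\sqrt{\text{NGD}}$-d is trapped by them from a relatively open set of symmetric initial weights.
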